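\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}

\title{Global Optimization of Sums of H\"older Continuous Functions on Arbitrary Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization, from exact evaluations, of a sum of $k$ unknown $\alpha$-H\"older functions, each applied to a known $d$-dimensional feature of the input. Only the sum is observed, and nothing is assumed about the domain or the features. For every fixed $k$, $d$ and $\alpha>0$, we give an algorithm whose $T$-th query has regret $T^{-\alpha/d+o(1)}$. Its average regret is therefore $T^{-\alpha/d+o(1)}$ when $\alpha\leq d$, and its cumulative regret is bounded when $\alpha>d$. The exponent is that of a single $d$-variate function and is minimax optimal. The subpolynomial factor cannot be made polylogarithmic: already for $k=3$, every algorithm loses a factor $\exp(c\sqrt{\ln T})$ on a fixed compact domain. The proof rests on a new sampling theorem. In a linear model of dimension $m$ with boundedly many active coordinates per point, $m^{1+o(1)}$ evaluations reduce the amplification of the model error from $\sqrt m$ to $m^{o(1)}$.
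\end{abstract}

\section{Introduction}

Global optimization asks for the minimum of a function that can only be evaluated, one point at a time and usually at some expense. Without convexity, a guarantee has to come from regularity. Piyavskii \cite{piy} and Shubert \cite{shu} used a Lipschitz constant to build a lower envelope of the objective, and queried where the envelope is lowest. See \cite{oza} for a recent analysis of their method.

Such methods are judged by their simple regret, the error of the best query, or by their average regret, which charges every query. Extending their Lipschitz algorithm \cite{gok22}, Gokcesu and Gokcesu \cite{gok23} obtained the average regret $O(T^{-\alpha/n})$ for $\alpha$-H\"older functions on $[0,1]^n$ with $0<\alpha<1$, together with a matching lower bound (see also \cite{sin}). This guarantee says little unless $n$ is small, and only further structure can improve it.

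Objectives with many variables are often sums of simple pieces,
\begin{equation}\label{eq:model}
f(x)=g_1(\phi_1(x))+\dots+g_k(\phi_k(x)),\qquad x\in\Omega,
\end{equation}
where the features $\phi_i:\Omega\to[0,1]^d$ are known and the $g_i$ are not. This covers additive and partially separable functions \cite{gri}, sums of ridge functions with known directions, and all of these under arbitrary known constraints. Additive objectives have been studied under Gaussian process models \cite{kan,rol} and under convexity-type conditions \cite{akh}. We ask whether H\"older continuity alone lets $d$ replace $n$ in the exponent.

The analysis in \cite{gok23} trades the H\"older condition for a simpler one with an additive slack. It is sharp because each query pays the slack only once. The analogue for \eqref{eq:model} replaces each $g_i$ by a piecewise polynomial on $m$ cubes, which gives a linear model of dimension $O(m)$ with slack $m^{-\alpha/d}$. If $\Omega$ is a cube, the features are groups of coordinates and $\alpha\leq1$, then one can work on a product grid, where such a model is exact. A constraint or a nonlinear feature destroys this grid. Values of $f$ must then be inferred from other values through the model, and the slack is amplified.

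For general linear models the amplification is of order $\sqrt m$. This factor is attained with about $m$ queries \cite{lsw,kri}, and polynomially many queries improve it only by a logarithmic factor \cite{du,lsw}. The resulting rate is $T^{1/2-\alpha/d}$, which is vacuous for $\alpha\leq d/2$, and so for every $\alpha\leq1$ once $d\geq2$. Kernel methods \cite{iwa} lose the same $1/2$, since an $\alpha$-H\"older function is only guaranteed to lie in the Mat\'ern spaces of order below $\alpha-d/2$. Smaller amplification is known under spectral or local approximation conditions on a kernel \cite{mar}, and for sparse \emph{parameter} vectors \cite{don}. Neither covers \eqref{eq:model}. To our knowledge, the best rate available for general domains and features was, up to logarithms, the better of $T^{1/2-\alpha/d}$ and $T^{-\alpha/(kd)}$. The latter ignores the additive structure.

We show that the worst-case minimax simple regret, and for $\alpha\leq d$ also the average regret, lies between
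\[
T^{-\alpha/d}\exp\big(c\sqrt{\ln T}\big)\qquad\text{and}\qquad T^{-\alpha/d}\exp\big(c'(\ln T)^{1-1/k^2}\big)
\]
for every $k\geq3$. The upper bound (Theorem~\ref{thm:upper}) holds for all domains and features, and the lower bound (Theorem~\ref{thm:lower}) holds on one fixed compact domain. The main step is Theorem~\ref{thm:query}, which reduces the amplification to $m^{o(1)}$ whenever each point activates boundedly many coordinates of the model. For the incidence matrix of a graph, such a reduction follows from spanners \cite{alt}. The closest results to our proof are the localization of electrical flows on graphs by Schild, Rao and Srivastava \cite{srs}, and the concentrated kernel vectors of random sparse matrices found by Guruswami, Manohar and Mosheiff \cite{gmm}. We have to treat every sparsity pattern and arbitrary real entries.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:alg} gives the algorithm and constructs its query sets. Section~\ref{sec:regret} proves the upper and lower bounds on the regret.

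\section{Preliminaries}\label{sec:pre}

Let $\Omega$ be any nonempty set, and let $\phi_1,\dots,\phi_k:\Omega\to[0,1]^d$ be arbitrary known maps. By adding zero terms we may assume $k\geq3$. We write $[k]=\{1,\dots,k\}$ and $\nu=1-1/k^2$.

\begin{definition}\label{def:f}
Let $\alpha>0$, $C>0$ and $q=\lceil\alpha\rceil-1$. A function on $[0,1]^d$ is \emph{$\alpha$-H\"older with constant $C$} if its partial derivatives of order at most $q$ are bounded by $C$, and each partial derivative $\partial g$ of order $q$ satisfies $|\partial g(u)-\partial g(u')|\leq C\norm{u-u'}^{\alpha-q}$. An \emph{objective} is a function \eqref{eq:model} in which every $g_i$ is of this kind.
\end{definition}

An algorithm knows $\alpha$ and $C$. At time $t$ it chooses $x_t\in\Omega$ and observes only $f(x_t)$. With $f_*=\inf_\Omega f$, its simple, cumulative and average regrets are
\[
\tilde r_T=\min_{t\leq T}f(x_t)-f_*,\qquad R_T=\sum_{t=1}^T\big(f(x_t)-f_*\big),\qquad r_T=R_T/T\geq\tilde r_T .
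\]

We approximate objectives by sums of linear spaces of the following type.

\begin{definition}\label{def:local}
A linear space of bounded real functions on a set $A$ is \emph{$(m,r)$-local} if $A$ has a partition into at most $m$ \emph{blocks} such that the space is closed under multiplication by the indicator of each block, and its restriction to each block has dimension at most $r$.
\end{definition}

This property survives restriction to a subset and multiplication by a fixed bounded function. For $\ell\geq0$, partition $[0,1]^d$ into $m_\ell=2^{\ell d}$ cubes of side $2^{-\ell}$. Let $V^{(\ell)}$ be the space of sums $\sum_i p_i\circ\phi_i$, where each $p_i$ is a polynomial of degree at most $q$ on every cube. It is a sum of $k$ spaces that are $(m_\ell,r)$-local with $r=\binom{q+d}{d}$. By Taylor's theorem there is $c_0=c_0(k,d,\alpha)$ such that every objective has some $v^*_\ell\in V^{(\ell)}$ with
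\begin{equation}\label{eq:taylor}
\sup_\Omega|f-v_\ell^*|\leq\epsilon_\ell:=c_0C\,m_\ell^{-\alpha/d}.
\end{equation}

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm. For a matrix $W$, we write $|W|$ for its entrywise absolute value, and an inequality $|W|\leq W'$ is meant entrywise. We let $\rk_\eta(W)$ be the number of singular values of $W$ that exceed $\eta$. Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\rk_{\eta+\eta'}(W+W')\leq\rk_\eta(W)+\rk_{\eta'}(W'),\qquad\eta,\eta'\geq0.
\end{equation}
Constants in $O(\cdot)$ depend only on $k$ and $r$ in Section~\ref{sec:alg}, and only on $k$, $d$ and $\alpha$ in Section~\ref{sec:regret}.

\section{The Algorithm}\label{sec:alg}

The algorithm is a phased elimination scheme, as in \cite{lsw}. What is new is the guarantee on its query sets. Let
\[
L(m)=\exp\big(c(\ln 2m)^{\nu}\big),
\]
where $c$ is the constant of Theorem~\ref{thm:query} below.

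\begin{enumerate}
\item Set $\ell=0$ and $A_0=\Omega$.
\item\label{step:query} Choose a nonempty $S_\ell\subseteq A_\ell$ with at most $m_\ell L(m_\ell)$ points such that
$\sup_{A_\ell}|v|\leq L(m_\ell)\max_{S_\ell}|v|$ for all $v\in V^{(\ell)}$.
\item Query every point of $S_\ell$.
\item Find $v_\ell\in V^{(\ell)}$ with $|v_\ell-f|\leq\epsilon_\ell$ on $S_\ell$. This linear program is feasible by \eqref{eq:taylor}.
\item With $\delta_\ell=3L(m_\ell)\epsilon_\ell$, set $A_{\ell+1}=\{x\in A_\ell: v_\ell(x)\leq\inf_{A_\ell}v_\ell+3\delta_\ell\}$.
\item Increase $\ell$ by one and return to Step~\ref{step:query}.
\end{enumerate}

\begin{remark}
The algorithm does not use the horizon. It queries only points that have survived all earlier phases. The sets $A_\ell$ can be very irregular even when $\Omega$ is a cube, so Step~\ref{step:query} must work on an arbitrary set.
\end{remark}

The rest of this section shows that Step~\ref{step:query} is always possible. The key claim is that, among any $m^{1+o(1)}$ points, the value at some point is a linear combination of the other values, with coefficients of total size $m^{o(1)}$. We read the coefficients off a row of an orthogonal projection. The difficulty is that nothing bounds the angles between the $k$ local spaces. We therefore pass to a subset on which the blocks mix quickly (Lemma~\ref{lem:mix}), expand the projection by inclusion--exclusion (Lemmas~\ref{lem:flat}--\ref{lem:level}), and reweight the points so that no term concentrates on a few of them (Lemma~\ref{lem:weights}).

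Until Theorem~\ref{thm:query}, fix a set $X_0$ of $N$ points and $(m,r)$-local spaces $V_1,\dots,V_k$ on it. Assume $N\geq16$, and put
\[
V_I=\sum_{i\in I}V_i,\qquad\theta=(\ln N)^{-1/k^2},\qquad w=\lceil4\theta^{-1}\ln\ln N\rceil .
\]
The first lemma uses the familiar link between small-set expansion and return probabilities \cite{abs}, and a peeling bound in the manner of \cite{hay}.

\begin{lemma}\label{lem:mix}
There is a set $X\subseteq X_0$ with $|X|\geq\frac12N^{1-2^k\theta}$ and, for each nonempty $I\subseteq[k]$, an integer $1\leq s_I\leq N$ and a partition of $X$ into \emph{$I$-cells}, with the following properties.
\begin{itemize}
\item[(a)] The $\{i\}$-cells are the blocks of $V_i$ intersected with $X$. If $J\subseteq I$, the $J$-cells refine the $I$-cells.
\item[(b)] Each $I$-cell has at most $s_I$ points, and the number $n_I$ of $I$-cells is at most $e^{O(w)}|X|/s_I$.
\item[(c)] Let $E_I(x,y)=1/s_I$ if $x,y\in X$ lie in the same $I$-cell, and $0$ otherwise. For all nonempty $I,J$, the matrix $G=E_IE_J$ satisfies $(GG^\top)^w(x,x)\leq e^{O(w)}/s_{I\cup J}$ for every $x\in X$.
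\end{itemize}
\end{lemma}
\begin{proof}
For $Y\subseteq X_0$, join two points of $Y$ if they share a block of $V_i$ for some $i\in I$. Call the connected components the $I$-components of $Y$, and let $s_I(Y)$ be their largest size. Fix a nonempty $Y$ that maximizes $|Y|\prod_Is_I(Y)^{-\theta}$, and put $s_I=s_I(Y)$. Comparison with $X_0$ gives $|Y|\geq N^{1-2^k\theta}$. Since every $s_J(\cdot)$ is monotone, maximality also gives
\begin{equation}\label{eq:max}
|Y'|\leq\big(s_I(Y')/s_I\big)^\theta|Y|\qquad\text{for all nonempty }Y'\subseteq Y\text{ and all }I.
\end{equation}
The $I$-cells will be the $I$-components of $Y$, intersected with what remains after two rounds of deletions. Thus (a) holds.

First, for every $I$, delete the $I$-components of $Y$ with at most $2^{-(k+2)/\theta}s_I$ points. By \eqref{eq:max} this removes at most $2^{-k-2}|Y|$ points for each $I$, and so at most $|Y|/4$ in all. At most $2^{(k+2)/\theta}|Y|/s_I$ of the $I$-cells remain.

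Second, treat the pairs $(I,J)$ one after another. Put $s=s_{I\cup J}$, $\rho=8\cdot4^k(1+\log_2N)$, and
\[
\vol(S)=s_I\cdot\#\{I\text{-cells meeting }S\}+s_J\cdot\#\{J\text{-cells meeting }S\}\geq|S|.
\]
While some set $S$ of remaining points violates
\begin{equation}\label{eq:sse}
|S|\leq\rho\,\vol(S)\,\big(\vol(S)/s\big)^\theta,
\end{equation}
record $S$ and delete all $I$-cells and $J$-cells that meet it. This removes at most $\vol(S)$ points, and necessarily $\vol(S)<s\leq N$. Two sets recorded for this pair never meet the same $I$-cell or the same $J$-cell. Hence every $(I\cup J)$-component of a union of recorded sets lies inside one of them. Applying \eqref{eq:max} to the union of those with $2^i\leq\vol(S)<2^{i+1}$, we find that they satisfy
\[
\sum\vol(S)\leq\rho^{-1}(s/2^i)^\theta\sum|S|\leq2|Y|/\rho .
\]
Summing over $i$ and over the pairs shows that this round removes at most $|Y|/4$ points. The remaining set $X$ has at least $|Y|/2$ points and satisfies (b). Moreover, \eqref{eq:sse} holds for all $S\subseteq X$ and all pairs.

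For (c), note that each $E_I$ is symmetric and nonnegative, and is a contraction in $\ell_1$ and in $\ell_2$. Let $\xi\geq0$ satisfy $\norm{\xi}_1\leq1$ and $s\norm{\xi}^2\leq y$, where $y\geq1$. We claim that
\begin{equation}\label{eq:nash}
s\norm{G\xi}^2\leq6\sqrt\rho\;y^{1-\theta/4}.
\end{equation}
Put $\xi'=G\xi$, $\varphi=E_J\xi$, $\psi=E_I\xi'$ and $\tau=\sqrt y/s$, so that $\norm{\xi'}^2=\sum_x\varphi(x)\psi(x)$. Let $S_0$ be the set where both $\varphi$ and $\psi$ exceed $\tau$. Outside $S_0$ we have $\varphi\psi\leq\tau(\varphi+\psi)$, so those points contribute at most $2\tau$.

A $J$-cell meeting $S_0$ has $\xi$-mass above $\tau s_J$, and an $I$-cell meeting $S_0$ has $\xi'$-mass above $\tau s_I$. Therefore $\vol(S_0)\leq2/\tau$. By \eqref{eq:sse}, every nonempty $S\subseteq S_0$ has $|S|\leq\mu\vol(S)$ with $\mu=2\rho y^{-\theta/2}$. So some $I$-cell meeting $S$ contains at most $2\mu s_I$ of its points, or some $J$-cell meeting $S$ contains at most $2\mu s_J$. Removing such cells one at a time splits $S_0$ into a set $S_1$ with at most $2\mu s_I$ points in each $I$-cell and a set $S_2$ with at most $2\mu s_J$ points in each $J$-cell. By Cauchy--Schwarz,
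\[
\sum_{x\in S_1}\psi(x)^2\leq\sum_{I\text{-cells }B}\frac{2\mu}{s_I}\Big(\sum_{x\in B}\xi'(x)\Big)^2\leq2\mu\norm{\xi'}^2 ,
\]
and likewise $\sum_{S_2}\varphi^2\leq2\mu\norm{\xi}^2$. Hence $S_1$ and $S_2$ each contribute at most $\sqrt{2\mu}\,y/s$. This gives $s\norm{\xi'}^2\leq2\sqrt y+4\sqrt\rho\,y^{1-\theta/4}$, and \eqref{eq:nash} follows.

The same bound holds for $G^\top=E_JE_I$. Start from the unit vector at $x$ with $y=N$, and apply $G^\top,G,G^\top,\dots$ for $w$ steps. The squared norm of the result is $(GG^\top)^w(x,x)$. By \eqref{eq:nash} it is at most $y_w/s$, where
$\ln y_w\leq(1-\theta/4)^w\ln N+4\theta^{-1}\ln(6\sqrt\rho)=O(w)$.
\end{proof}

From now on all functions are restricted to $X$, and all matrices are indexed by $X$ unless stated otherwise.

\begin{definition}
A matrix $W$ is \emph{$I$-flat} if it is block diagonal with respect to the $I$-cells, $\norm{W}=O(1)$, and there is $\sigma=O(w^{|I|})$ with the following property. For every $0<\eta\leq1/2$ there is a matrix $F$ with $\norm{W-F}\leq\eta$ and $|F|\leq\eta^{-\sigma}E_I$.
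\end{definition}

In the next lemma, the implied constants in the conclusions depend on those in the hypotheses. It will only be iterated a number of times that is bounded in terms of $k$.

\begin{lemma}\label{lem:flat}
(i) Let $W$ be block diagonal with respect to the $I$-cells, and let $p\geq1$ be an integer. Suppose that all diagonal entries of $(WW^\top)^p$ and $(W^\top W)^p$ are at most $Z/s_I$. Then for every $\eta>0$ there is $F$ with $\norm{W-F}\leq\eta$ and $|F|\leq\eta^{1-2p}ZE_I$.

(ii) The product of an $I$-flat matrix and a $J$-flat matrix is $(I\cup J)$-flat.
\end{lemma}
\begin{proof}
(i) Take a singular value decomposition $W=\sum_i\lambda_ia_ib_i^\top$ cell by cell, and let $F$ be the sum of the terms with $\lambda_i>\eta$. Then $F$ is block diagonal, and Cauchy--Schwarz gives
$|F(x,y)|\leq\eta^{1-2p}\sum_i\lambda_i^{2p}|a_i(x)b_i(y)|\leq\eta^{1-2p}Z/s_I$.

(ii) Approximate the factors $W,W'$ by $F,F'$ to within a small constant multiple of $\eta$. Then $\norm{WW'-FF'}\leq\eta/2$ and $|FF'|\leq\eta^{-\sigma}E_IE_J$, where $\sigma=O(w^{\max(|I|,|J|)})$. If one of $I,J$ contains the other, then $E_IE_J\leq E_{I\cup J}$ entrywise, and we are done. Otherwise $|I\cup J|>\max(|I|,|J|)$. By Lemma~\ref{lem:mix}(c), part (i) applies to $FF'$ and the $(I\cup J)$-cells, with $p=w$ and $Z=\eta^{-2w\sigma}e^{O(w)}$. Using it at accuracy $\eta/2$ gives the exponent $O(w\sigma+w)=O(w^{|I\cup J|})$.
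\end{proof}

Given $k$ subspaces of a Euclidean space, let $P_J$ be the orthogonal projection onto the sum of those indexed by $J$, with $P_\emptyset=0$. Define
\begin{equation}\label{eq:D}
D_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P_J .
\end{equation}
Then $D_I$ is symmetric, $\norm{D_I}\leq2^k$, $D_I=P_ID_IP_I$ and $P_I=\sum_{J\subseteq I}D_J$. Call a product $D_{J_1}\cdots D_{J_e}$ \emph{connected for $I$} if $J_1,\dots,J_e$ are nonempty proper subsets of $I$ whose union is $I$.

The next lemma controls $D_I$ by connected products, with no assumption on angles. The idea of isolating connected terms comes from the Weinberg--van Winter expansion in many-body quantum mechanics \cite[Sec.~XIII.5]{ree}.

\begin{lemma}\label{lem:conn}
There is $c_k\geq1$, depending only on $k$, such that for any $k$ subspaces of a finite-dimensional Euclidean space, any $I$ with $|I|\geq2$, and any $0<\eta\leq1/2$,
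\[
\rk_\eta(D_I)\leq c_k\max_\Pi\rk_{\eta/c_k}(\Pi),
\]
where $\Pi$ ranges over the connected products for $I$ with at most $c_k$ factors.
\end{lemma}
\begin{proof}
We use the following observation twice. Let $\Phi(J)$, for $J\subseteq I$, be a fixed noncommutative polynomial in operators $P_{J\setminus R}$, with fixed sets $R\subseteq I$. Substitute $P_{J\setminus R}=\sum_{J'\subseteq I\setminus R}\mathbf 1[J'\subseteq J]D_{J'}$. A monomial $D_{J_1}\cdots D_{J_e}$ then carries the factor $\mathbf 1[J_1\cup\dots\cup J_e\subseteq J]$. So the alternating sum $\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Phi(J)$ retains exactly the monomials whose index sets have union $I$.

For $a\in I$, apply this to both sides of $P_JP_{J\setminus a}=P_{J\setminus a}$. The right side gives zero. The left side gives $D_IP_{I\setminus a}$ plus a sum of connected products. Thus, with
\[
H=\sum_{a\in I}P_{I\setminus a},
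\]
the operator $-D_IH$ is a sum of $O(1)$ connected products of length two. Since $|I|\geq2$, the operators $H$ and $P_I$ have the same range. Hence $P_I=HH'+H''$, where $\norm{H'}\leq2$ and $H''$ is the spectral projection of $H$ for the interval $(0,1/2]$. As $D_I=D_IP_I$,
\begin{equation}\label{eq:split}
\rk_\eta(D_I)\leq\rk_{\eta/2}(D_IH)+\operatorname{rank}H''.
\end{equation}

It remains to count the small positive eigenvalues of $H$. Let $j=|I|$. For $J\subseteq I$, let $\Delta(J)$ be the symmetric operator on tuples $v=(v_a)_{a\in I}$ with blocks
\[
\Delta(J)_{aa}=\Id+\sum_{b\neq a}P_{J\setminus\{a,b\}},\qquad
\Delta(J)_{ab}=P_{J\setminus a}P_{J\setminus b}-P_{J\setminus\{a,b\}}\quad(a\neq b).
\]
Its quadratic form is
\begin{equation}\label{eq:form}
\sum_a\norm{(\Id-P_{J\setminus a})v_a}^2+\Big\lVert\sum_aP_{J\setminus a}v_a\Big\rVert^2+\sum_{a<b}\norm{P_{J\setminus\{a,b\}}(v_a-v_b)}^2,
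\end{equation}
so its spectrum lies in $[0,3j]$.

If $J\neq I$, the spectrum lies in $[1,3j]$. To see this, pick $b\in I\setminus J$. Then $\Delta(J)_{ab}=0$ for $a\neq b$, and $\Delta(J)_{bb}\succeq\Id$, so it suffices to consider $v_b=0$. In that case the first sum in \eqref{eq:form} and the pairs containing $b$ in the last sum add up to $\sum_a\norm{v_a}^2$.

If $Hu=\lambda u$ with $\lambda>0$, then $v=(P_{I\setminus a}u)_a$ satisfies $(\Delta(I)v)_a=P_{I\setminus a}Hu=\lambda v_a$. The map $u\mapsto v$ is injective on the range of $H$. So $\Delta(I)$ has at least $\operatorname{rank}H''$ eigenvalues in $[0,1/2]$.

Let $\Psi(z)=\big((3j-z)/(3j-\frac12)\big)^e$, with the integer $e=e(j)$ so large that $\Psi\leq2^{-j-1}$ on $[1,3j]$. Note that $\Psi\geq1$ on $[0,1/2]$. The operator
\[
\Gamma=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Psi(\Delta(J))
\]
satisfies $\norm{\Gamma-\Psi(\Delta(I))}<1/2$, and therefore $\operatorname{rank}H''\leq\rk_{1/2}(\Gamma)$. Only operators $P_{J\setminus R}$ with $R\neq\emptyset$ occur in $\Delta(J)$. By the opening observation, every block of $\Gamma$ is a linear combination of connected products, whose number, lengths and coefficients depend only on $j$. Now apply \eqref{eq:weyl} to $D_IH$ and to $\Gamma$ in \eqref{eq:split}.
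\end{proof}

For a weight $\omega:X\to[0,1]$, let $P_I^\omega$ and $D_I^\omega$ be the operators above for the subspaces $\omega V_1,\dots,\omega V_k$ of $\mathbb R^X$. They are block diagonal with respect to the $I$-cells. Put
\[
\kappa=\frac8{|X|}\sum_{I\neq\emptyset}n_Is_I .
\]
By Lemma~\ref{lem:mix}(b), we have $8\leq\kappa\leq e^{O(w)}$.

\begin{lemma}\label{lem:level}
There are positive integers $p_j=O(w^j)$ and numbers $1\leq Z_j\leq e^{O(w^j)}$, for $j\in[k]$, such that the following holds for every weight $\omega$ and every $j$. Write
\[
u_I^\omega(x)=(D_I^\omega)^{2p_{|I|}}(x,x)\geq0 .
\]
If $u_J^\omega\leq\kappa Z_{|J|}/s_J$ on $X$ whenever $1\leq|J|<j$, then $\sum_{x\in B}u_I^\omega(x)\leq Z_j$ for every $I$ with $|I|=j$ and every $I$-cell $B$.
\end{lemma}
\begin{proof}
We define the numbers by induction on $j$. Each $D_{\{i\}}^\omega$ is a projection of rank at most $r$ on every $\{i\}$-cell, so we take $p_1=1$ and $Z_1=r$.

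Let $|I|=j\geq2$. By the hypothesis and Lemma~\ref{lem:flat}(i), $D_J^\omega$ is $J$-flat for every nonempty $J\subsetneq I$. By Lemma~\ref{lem:flat}(ii), every connected product $\Pi$ for $I$ with at most $c_k$ factors is $I$-flat. On an $I$-cell $B$, a matrix $F$ with $|F|\leq\eta^{-\sigma}E_I$ has Frobenius norm at most $\eta^{-\sigma}$. Hence $\rk_{2\eta}(\Pi|_B)\leq\eta^{-2\sigma-2}$ for $0<\eta\leq1/2$.

Now apply Lemma~\ref{lem:conn} in $\mathbb R^B$. It gives a positive integer $p_j=O(w^j)$, independent of $\omega$, $I$ and $B$, such that $\rk_\eta(D_I^\omega|_B)\leq\eta^{-p_j}$ for $0<\eta\leq1/2$. Grouping the singular values dyadically,
\[
\sum_{x\in B}u_I^\omega(x)\leq2^{p_j}2^{2kp_j}+\sum_{i\geq1}2^{(i+1)p_j}2^{-2ip_j}\leq2^{(2k+1)p_j}+2=:Z_j .\qedhere
\]
\end{proof}

Lemma~\ref{lem:level} assumes pointwise bounds but delivers only bounds on sums, so it cannot yet be iterated. We repair this by lowering the weights of the points where some $u_I^\omega$ is large. For the leverage scores of a single subspace, this idea appears in \cite{coh}. Here a change of weight affects all the $u_I^\omega$ at once, and not monotonically, so we use a fixed point.

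\begin{lemma}\label{lem:weights}
There is a weight $\omega$, equal to $1$ on at least half of $X$, such that $\sum_{x\in B}u_I^\omega(x)\leq Z_{|I|}$ for every nonempty $I$ and every $I$-cell $B$.
\end{lemma}
\begin{proof}
\emph{Points of much smaller weight have little effect.} We claim that there is $\gamma\in(0,1)$ with the following property. If $\omega>0$, $Y\subseteq X$, and $\omega(z)\leq\gamma\omega(y)$ for all $y\in Y$ and $z\notin Y$, then
\begin{equation}\label{eq:decouple}
|u_I^\omega(x)-u_I^{\omega\mathbf 1_Y}(x)|\leq1/N\qquad\text{for all }x\in Y\text{ and all }I.
\end{equation}
The size of $\gamma$ will play no role. There are finitely many pairs $(J,Y)$, so there is $\Lambda<\infty$ such that every element of $\mathbf 1_YV_J$ equals $\mathbf 1_Yv$ for some $v\in V_J$ with $\norm v\leq\Lambda\norm{\mathbf 1_Yv}$.

Let $\xi$ be supported on $Y$, and write $P_J^{\omega\mathbf 1_Y}\xi=\omega\mathbf 1_Yv$ with such a $v$. The vector $\zeta=\omega v-\omega\mathbf 1_Yv$ satisfies $\norm\zeta\leq\gamma\Lambda\norm{\omega\mathbf 1_Yv}\leq\gamma\Lambda\norm\xi$. The vector $\xi-\omega\mathbf 1_Yv$ is supported on $Y$ and orthogonal to $\omega\mathbf 1_YV_J$, so it is also orthogonal to $\omega V_J$. Therefore
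\[
P_J^\omega\xi=P_J^\omega(\omega v-\zeta)=P_J^{\omega\mathbf 1_Y}\xi+(\Id-P_J^\omega)\zeta .
\]
The two projections thus differ by at most $\gamma\Lambda$ on unit vectors supported on $Y$. The operators $P_J^{\omega\mathbf 1_Y}$ preserve this support, so telescoping the powers of \eqref{eq:D} proves \eqref{eq:decouple} for small enough $\gamma$.

\emph{The fixed point.} For $\beta\in[0,2k]^X$, define
\[
\omega(x)=\gamma^{(N+1)\beta(x)},\qquad\chi_j(x)=\min\big\{1,\max\{0,\,2(k-j)+1-\beta(x)\}\big\},
\]
\[
h(x)=\sum_{I\neq\emptyset}\frac{s_I\,\chi_{|I|}(x)\,u_I^\omega(x)}{1+\sum_{y\in B_I(x)}\chi_{|I|}(y)\,u_I^\omega(y)},
\]
where $B_I(x)$ is the $I$-cell of $x$. The weight $\omega$ is positive, so the spaces $\omega V_J$ have constant dimension, and $h$ depends continuously on $\beta$. For every $\beta$ we have $\sum_xh(x)\leq\sum_In_Is_I=\kappa|X|/8$.

By Brouwer's theorem, the map that sends $\beta$ to $\beta+h-\kappa/4$, clipped to $[0,2k]$ in each coordinate, has a fixed point. Fix one. If $h(x)>\kappa/4$, then $\beta(x)=2k$. But then all $\chi_j(x)$ vanish and $h(x)=0$, a contradiction. So $h\leq\kappa/4$ everywhere. If $h(x)<\kappa/4$, then $\beta(x)=0$. By Markov's inequality this happens on at least half of $X$.

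\emph{The induction.} For $j\in[k]$, the interval $[2(k-j)+1,\,2(k-j)+2]$ contains an open subinterval of length $1/(N+1)$ in which $\beta$ takes no value. Let $Y_j$ be the set where $\beta$ lies below this subinterval. Then \eqref{eq:decouple} applies to $Y_j$. Also, $\chi_j$ vanishes outside $Y_j$, and $\chi_i=1$ on $Y_j$ for all $i<j$.

We show by induction on $|I|$ that
\begin{equation}\label{eq:ind}
\sum_{y\in B}\chi_{|I|}(y)\,u_I^\omega(y)\leq Z_{|I|}+1\qquad\text{for every $I$-cell }B.
\end{equation}
Suppose this holds for all nonempty sets of size less than $j$. For $1\leq|J|<j$ and $x\in Y_j$, the bound $h(x)\leq\kappa/4$ and \eqref{eq:decouple} give
\[
u_J^{\omega\mathbf 1_{Y_j}}(x)\leq\frac{\kappa(Z_{|J|}+2)}{4s_J}+\frac1N\leq\frac{\kappa Z_{|J|}}{s_J}.
\]
The left side vanishes outside $Y_j$. So the weight $\omega\mathbf 1_{Y_j}$ satisfies the conclusion of Lemma~\ref{lem:level} for all $|I|\leq j$. Using \eqref{eq:decouple} once more, we obtain \eqref{eq:ind} for $|I|=j$. The last step, $j=k$, shows that $\omega\mathbf 1_{Y_k}$ is the required weight.
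\end{proof}

We can now extract a linear relation with small coefficients.

\begin{lemma}\label{lem:spike}
There is $c_1=c_1(k,r)$ with the following property. Put $M=\exp(c_1(\ln N)^\nu)$. If $N\geq mM$, then some $x\in X_0$ satisfies
\[
|v(x)|\leq M\max_{y\in X_0\setminus\{x\}}|v(y)|\qquad\text{for all }v\in V_1+\dots+V_k .
\]
\end{lemma}
\begin{proof}
Use the weight of Lemma~\ref{lem:weights}, and omit it from the notation for the operators. The norm $\norm W_{\rm abs}=\norm{\,|W|\,}$ is submultiplicative. For a block diagonal matrix it is at most the largest Frobenius norm of a block. So Lemma~\ref{lem:weights} gives $\norm{D_I^{p_j}}_{\rm abs}\leq\sqrt{Z_j}$ when $|I|=j$.

Let $Q_I=\Id-P_I$. Since $Q_ID_I=D_IQ_I=0$,
\[
Q_I=(Q_I+D_I)^{p_j}-D_I^{p_j},\qquad\text{where}\quad Q_I+D_I=\Id+\sum_{J\subsetneq I}(-1)^{|I\setminus J|}P_J .
\]
Consequently the numbers $M_j=1+\max_{|I|\leq j}\norm{P_I}_{\rm abs}$ satisfy $M_0=1$ and
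\[
M_j\leq2+(2^kM_{j-1})^{p_j}+\sqrt{Z_j}.
\]
It follows that $\ln M_k=O(w^{k(k+1)/2})$. This is $O((\ln N)^\nu)$, because $(k+1)/(2k)\leq2/3<\nu$.

For large $c_1$ we therefore have $16M_k\leq M$. Since $\theta\ln N=(\ln N)^\nu$, we also have $|X|\geq16krm$. Let $Q=Q_{[k]}$. The trace of $\Id-Q$ is at most $krm$, so $Q(x,x)<1/2$ for at most $|X|/8$ points. The sum of all entries of $|Q|$ is at most $M_k|X|$, so at most $|X|/8$ of its row sums exceed $8M_k$. Hence some $x$ has $\omega(x)=1$, $Q(x,x)\geq1/2$ and $\sum_y|Q(x,y)|\leq8M_k$. For $v\in V_{[k]}$ we have $Q(\omega v)=0$, and so
\[
Q(x,x)v(x)=-\sum_{y\neq x}Q(x,y)\omega(y)v(y).
\]
This gives $|v(x)|\leq16M_k\max_{y\neq x}|v(y)|$.
\end{proof}

A leave-one-out and halving argument, in the manner of Clarkson \cite{cla}, turns this relation into a query set.

\begin{theorem}\label{thm:query}
For $k\geq3$ and $r\geq1$ there is $c=c(k,r)$ such that the following holds with $L(m)=\exp\big(c(\ln2m)^{1-1/k^2}\big)$. Let $A$ be any nonempty set, and let $V$ be a sum of $k$ $(m,r)$-local spaces on $A$. Then there is a nonempty $S\subseteq A$ with
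\[
|S|\leq m\,L(m)\qquad\text{and}\qquad\sup_A|v|\leq L(m)\max_S|v|\quad\text{for all }v\in V.
\]
\end{theorem}
\begin{proof}
We first reduce to a finite set. The $k$ partitions cut $A$ into at most $m^k$ atoms, and on each atom $V$ has some dimension $e\leq kr$. If $e\geq1$, take a basis $v_1,\dots,v_e$ there, and points $x_1,\dots,x_e$ of the atom at which $|\det(v_a(x_b))|$ is at least half of its supremum. By Cramer's rule, $|v|\leq2e\max_b|v(x_b)|$ on the atom. If $e=0$, take any one point. We obtain a set $A'$ with $1\leq|A'|\leq krm^k$ and $\sup_A|v|\leq2kr\max_{A'}|v|$ for all $v\in V$.

Let $N=\lceil m\exp(c_2(\ln2m)^\nu)\rceil$, so that $\ln N\leq(1+2c_2)\ln2m$. Since $\nu<1$, we can choose $c_2=c_2(k,r)$ so that $N\geq16$ and $c_2\geq c_1(1+2c_2)^\nu$. Then $N\geq mM$, with $M$ as in Lemma~\ref{lem:spike}.

Say that a set $S$ \emph{controls} $x$ if $|v(x)|\leq M\max_S|v|$ for all $v\in V$. In any list of $2N$ points, fewer than $N$ entries fail to be controlled by the other entries. Indeed, such entries are distinct points, and $N$ of them would contradict Lemma~\ref{lem:spike}. By exchangeability, $2N-1$ independent uniform samples from a finite subset of $A$ control more than half of that subset in expectation. Some choice of the samples therefore does so.

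Apply this to $A'$, then to the part of $A'$ that is not yet controlled, and so on. After at most $1+\log_2|A'|$ rounds, the union $S$ of the samples controls all of $A'$. Thus $|S|\leq2N(1+\log_2(krm^k))$ and $\sup_A|v|\leq2krM\max_S|v|$. Both bounds have the stated form when $c$ is large.
\end{proof}

\begin{remark}
The extremal subset and the fixed point are used only in the analysis. When $A$ is finite, one can find $S$ by the random sampling above, and test whether a point is controlled by solving a linear program.
\end{remark}

\section{Regret Analysis}\label{sec:regret}

We first bound the regret of any point that survives a phase.

\begin{lemma}\label{lem:phase}
For every objective and every $\ell\geq0$, we have $\inf_{A_\ell}f=f_*$, and $f(x)-f_*\leq5\delta_\ell$ for all $x\in A_{\ell+1}$.
\end{lemma}
\begin{proof}
Suppose that $\inf_{A_\ell}f=f_*$, which is true for $\ell=0$. On $S_\ell$ we have $|v_\ell-v_\ell^*|\leq2\epsilon_\ell$. By Step~\ref{step:query} and \eqref{eq:taylor},
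\begin{equation}\label{eq:fit}
\sup_{A_\ell}|v_\ell-f|\leq(2L(m_\ell)+1)\epsilon_\ell\leq\delta_\ell .
\end{equation}
In particular $|\inf_{A_\ell}v_\ell-f_*|\leq\delta_\ell$. Every $x\in A_\ell$ with $f(x)\leq f_*+\delta_\ell$ therefore belongs to $A_{\ell+1}$, so $\inf_{A_{\ell+1}}f=f_*$. Conversely, every $x\in A_{\ell+1}$ has $f(x)\leq\inf_{A_\ell}v_\ell+4\delta_\ell\leq f_*+5\delta_\ell$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is $c'=c'(k,d,\alpha)$ such that, for every domain, all features, every objective and every $t\geq1$, the algorithm satisfies
\[
f(x_t)-f_*\leq C\,t^{-\alpha/d}\exp\big(c'(\ln2t)^{1-1/k^2}\big).
\]
In particular $\tilde r_T\leq CT^{-\alpha/d+o(1)}$. If $\alpha\leq d$, then $r_T\leq CT^{-\alpha/d}\exp\big(O((\ln2T)^{1-1/k^2})\big)$. If $\alpha>d$, then $R_T=O(C)$.
\end{theorem}
\begin{proof}
Phases $0,\dots,\ell$ make at most $2m_\ell L(m_\ell)$ queries in total. Let $\ell$ be the least index with $t\leq2m_\ell L(m_\ell)$. Query $t$ is made in phase $\ell$ or later, so $x_t\in A_\ell$.

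If $\ell=0$, then $t=O(1)$, and the trivial bound $2kC$ suffices. Otherwise $m_{\ell-1}\leq t$. Hence $m_\ell\leq2^dt$ and $m_\ell\geq t/(2L(2^dt))$. Lemma~\ref{lem:phase} gives
\[
f(x_t)-f_*\leq15L(m_{\ell-1})\epsilon_{\ell-1}=O\big(C\,t^{-\alpha/d}L(2^dt)^{1+\alpha/d}\big),
\]
which is the first claim. The others follow by summing over $t$. For $\alpha=d$, the extra logarithm is absorbed by the exponential factor.
\end{proof}

The exponent $\alpha/d$ is already optimal for a single function on $[0,1]^d$ \cite{gok23,sin}. We now show that three summands are harder than one by more than any power of $\ln T$. The construction uses Erd\H{o}s's deletion method \cite{erd} and a dual form of the tree vectors in \cite{gmm}.

\begin{theorem}\label{thm:lower}
For every $d\geq1$ and $\alpha>0$ there are a compact set $\Omega\subset([0,1]^d)^3$ and $c>0$ with the following property. Let $\phi_1,\phi_2,\phi_3$ be the projections onto the three factors. For all large $T$ and every randomized algorithm, some objective satisfies
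\[
\mathbb E\,r_T\geq\mathbb E\,\tilde r_T\geq C\,T^{-\alpha/d}\exp\big(c\sqrt{\ln T}\big).
\]
\end{theorem}
\begin{proof}
For a large integer $j$, put
\[
K=\lceil e^{c_3\sqrt j}\rceil,\qquad\ell=\lceil(\alpha/d)\log_2K\rceil,\qquad m=\lceil2^{j+2}/K\rceil .
\]
If $c_3=c_3(d,\alpha)>0$ is small, then $m\geq4(3K)^{2\ell+2}$ for all large $j$.

\emph{A hypergraph without short cycles.} Take three classes of $m$ vertices. Make each triple with one vertex from every class an edge, independently with probability $K/m^2$. The expected number of edges is $Km$. In the bipartite incidence graph of vertices and edges, the expected number of cycles of length $2i$ is at most $(3m)^im^i(K/m^2)^i=(3K)^i$. Summed over $2\leq i\leq2\ell+2$, this is at most $m/2$. By deleting edges from a suitable outcome, we get exactly $\lceil Km/2\rceil\geq2^{j+1}$ edges and no cycle of length at most $4\ell+4$. Split the vertices of the first class into copies of degree at most $K$. This creates no shorter cycles, and leaves at most $2m$ vertices in each class.

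\emph{Nearly isolating one edge.} Fix an edge $e$, and measure distances from it in the incidence graph. Set $z(v)=(-1/2)^i$ for the vertices $v$ at distance $2i+1$ with $0\leq i\leq\ell$, and $z(v)=0$ for all others. An edge at distance $2i+2\leq2\ell+2$ has exactly one vertex at distance $2i+1$, since otherwise there would be a short cycle. Its other two vertices are at distance $2i+3$. So the sum of $z$ over an edge is $3$ for $e$, is $(-1/2)^\ell$ for the edges at distance $2\ell+2$, and is $0$ for all other edges.

\emph{The domain.} Let $\Theta_j=[\frac1{j+1},\frac1j]^d$. For each class, assign to its vertices subcubes of $\Theta_j$ with disjoint interiors and side $h\asymp j^{-2}m^{-1/d}$. For each vertex of the first class, consider the concentric cube of side $h/2$. Inside it, assign to the incident edges subcubes with disjoint interiors and side $\asymp hK^{-1/d}$. For an edge $e$, let $x_e\in\Theta_j^3$ consist of the center of the cube of $e$ and the centers of the cubes of its second and third vertices. Let $\Omega$ consist of the origin and all the points $x_e$, for all large $j$. This set is compact.

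\emph{The objectives.} Fix a smooth bump supported in the open unit cube and equal to $1$ on the concentric cube of side $1/2$. Let $b_v$ and $b_{e'}$ be its rescaled copies on the cubes of a vertex $v$ and an edge $e'$. Given $e$ and the corresponding $z$, put
\[
g_i=-\epsilon\sum_{v\text{ in class }i}z(v)b_v,\qquad i=1,2,3,
\]
and add to $g_1$ the function $\epsilon(-1/2)^\ell b_{e'}$ for every edge $e'$ at distance $2\ell+2$. The bumps within each sum have disjoint supports. So the $g_i$ are $\alpha$-H\"older with constant
\[
O\big(\epsilon h^{-\alpha}(1+2^{-\ell}K^{\alpha/d})\big)=O(\epsilon h^{-\alpha}).
\]
We may therefore take $\epsilon\asymp Ch^\alpha$. The resulting objective $f_e$ equals $-3\epsilon$ at $x_e$ and vanishes at every other point of $\Omega$.

Now let $2^{j-1}<T\leq2^j$, and draw $e$ uniformly from the edges built for this $j$. Fix the algorithm's randomness and run it on the zero function. With probability at least $1/2$, the point $x_e$ is not among its first $T$ queries, and then the run on $f_e$ is identical. Hence some $e$ satisfies
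\[
\mathbb E\,\tilde r_T\geq3\epsilon/2\asymp Cj^{-2\alpha}(K/T)^{\alpha/d}.
\]
Since $K\geq e^{c_3\sqrt j}$ and $j\asymp\ln T$, the claim follows.
\end{proof}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax exponent. They also show that $L(m)$ in Theorem~\ref{thm:query} cannot be replaced by a power of $\ln 2m$, even for $k=3$ and $r=1$. We do not determine the exact subpolynomial factor. Our constants grow quickly with $k$, so the results concern a fixed number of summands.
\end{remark}

Theorem~\ref{thm:query} does not use smoothness. It thus removes the $\sqrt m$ barrier of \cite{du,lsw} for every linear model whose feature vectors have boundedly many nonzero entries.

\begin{corollary}
Let $\Phi$ be a real matrix with $m$ columns, any number of rows, and at most $k$ nonzero entries in each row. Let $f$ be an unknown function on the rows, with $\norm{f-\Phi z}_\infty\leq\epsilon$ for some $z\in\mathbb R^m$. For fixed $k$, there are $m^{1+o(1)}$ rows, depending only on $\Phi$, whose values determine $f$ on all rows to within $m^{o(1)}\epsilon$. In particular, they identify a row with regret at most $m^{o(1)}\epsilon$.
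\end{corollary}
\begin{proof}
Write $(\Phi z)(x)=\sum_{i=1}^ka_i(x)z_{j_i(x)}$, using zero coefficients for rows with fewer than $k$ nonzero entries. For each $i$, the functions $x\mapsto a_i(x)z_{j_i(x)}$ form an $(m,1)$-local space, whose blocks are the level sets of $j_i$. Query the set $S$ that Theorem~\ref{thm:query} gives for the sum of these spaces, and choose $\hat z$ to minimize $\max_S|f-\Phi\hat z|$. As in \eqref{eq:fit}, $\norm{f-\Phi\hat z}_\infty\leq3L(m)\epsilon$. A row that minimizes $\Phi\hat z$ has regret at most $6L(m)\epsilon$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{piy} S.~A. Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~12, 1972.
\bibitem{shu} B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM J. Numer. Anal.}, vol.~9, 1972.
\bibitem{oza} Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii-Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.
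\bibitem{gok22} K.~Gokcesu and H.~Gokcesu, ``Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions,'' arXiv:2206.02383, 2022.
\bibitem{gok23} K.~Gokcesu and H.~Gokcesu, ``Efficient Lipschitzian global optimization of H\"older continuous multivariate functions,'' arXiv:2303.14293, 2023.
\bibitem{sin} S.~Singh, ``Continuum-armed bandits: A function space perspective,'' in \emph{AISTATS}, 2021.
\bibitem{gri} A.~Griewank and Ph.~L. Toint, ``On the unconstrained optimization of partially separable functions,'' in \emph{Nonlinear Optimization 1981}, Academic Press, 1982.
\bibitem{kan} K.~Kandasamy, J.~Schneider, and B.~P\'oczos, ``High dimensional Bayesian optimisation and bandits via additive models,'' in \emph{ICML}, 2015.
\bibitem{rol} P.~Rolland, J.~Scarlett, I.~Bogunovic, and V.~Cevher, ``High-dimensional Bayesian optimization via additive models with overlapping groups,'' in \emph{AISTATS}, 2018.
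\bibitem{akh} A.~Akhavan and A.~B. Tsybakov, ``Gradient-free stochastic optimization for additive models,'' arXiv:2503.02131, 2025.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{ICML}, 2020.
\bibitem{kri} D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich, ``Sampling projections in the uniform norm,'' arXiv:2401.02220, 2024.
\bibitem{du} S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{ICLR}, 2020.
\bibitem{iwa} S.~Iwazaki, ``Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits,'' in \emph{NeurIPS}, 2025.
\bibitem{mar} D.~Maran and C.~Szepesv\'ari, ``Sharper guarantees for misspecified kernelized bandit optimization,'' arXiv:2605.05967, 2026.
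\bibitem{don} J.~Dong and L.~F. Yang, ``Does sparsity help in learning misspecified linear bandits?'' arXiv:2303.16998, 2023.
\bibitem{alt} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares, ``On sparse spanners of weighted graphs,'' \emph{Discrete Comput. Geom.}, vol.~9, 1993.
\bibitem{srs} A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{SODA}, 2018.
\bibitem{gmm} V.~Guruswami, P.~Manohar, and J.~Mosheiff, ``$\ell_p$-spread and restricted isometry properties of sparse random matrices,'' arXiv:2108.13578, 2021.
\bibitem{abs} S.~Arora, B.~Barak, and D.~Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{hay} T.~P. Hayes, ``A simple condition implying rapid mixing of single-site dynamics on spin systems,'' in \emph{FOCS}, 2006.
\bibitem{ree} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press, 1978.
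\bibitem{coh} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{ITCS}, 2015.
\bibitem{cla} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{erd} P.~Erd\H{o}s, ``Graph theory and probability,'' \emph{Canad. J. Math.}, vol.~11, 1959.
\end{thebibliography}
\end{document}
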